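# The Lowest Frequency of a Symmetry Type: Sharp Asymptotics on the Permutahedron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signals on the permutahedron can be decomposed by Laplacian frequency and by symmetry type, a partition $\gamma$ of the number $n$ of candidates. We determine how smooth a signal of a given symmetry type can be. For every $\gamma$, the lowest frequency is within absolute constants of $n^{-2}\sum_i(i-1)^2\gamma_i$. For all shapes with $o(n)$ rows we find its exact asymptotics, in terms of a one-dimensional eigenvalue problem. The constant is $\pi^2$ except at frequencies of order $1/n$, where two-row shapes already produce elliptic integrals. As a consequence, the lowest frequency of a Plancherel-random shape converges to $\pi^2/6+35/16\approx3.832$, although the spectrum of the permutahedron concentrates around $n-1$.

## 1 Introduction

When voters rank $n$ candidates, the tally is a function $f$ on the symmetric group $\mathbb S_n$, where $\sigma(i)$ is the candidate in position $i$. The *permutahedron* $\mathbb P_n$ joins $\sigma$ to $\sigma s_i$ for each adjacent transposition $s_i=(i,i+1)$. Its Laplacian $\mathcal L$ measures smoothness through
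$$\mathcal E(f)=\langle f,\mathcal Lf\rangle=\frac12\sum_{\sigma}\sum_{i=1}^{n-1}\big(f(\sigma)-f(\sigma s_i)\big)^2 .$$

Chen, DeJong, Halverson and Shuman [5] analyze such data with atoms that carry two labels. One is an eigenvalue of $\mathcal L$. The other is a shape $\gamma=[\gamma_1,\dots,\gamma_\ell]\vdash n$, which specifies an isotypic component $W_\gamma\subseteq\mathbb R[\mathbb S_n]$. To relate the labels, they consider the smallest eigenvalue $\tilde\lambda_\gamma$ of $\mathcal L$ on $W_\gamma$ and ask how these numbers are ordered. We ask how large they are: *can the lowest frequency of a symmetry type be read from its diagram?*

For a real continuous function $V$ on $[0,1]$, let $e_1(V)<e_2(V)<\cdots$ be the eigenvalues of $-d^2/dx^2+V$ with Neumann boundary conditions. Define
$$S=S(\gamma):=\sum_i(i-1)^2\gamma_i,\qquad F=F(\gamma):=\sup\Big\{\sum_i\gamma_ie_i(V):\int_0^1V=0\Big\}.$$

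We obtain three results. First, $\tilde\lambda_\gamma$ is comparable to $S/n^2$ for every shape (Thm. 1). Second, $\tilde\lambda_\gamma\sim F/n^2$ whenever $\ell=o(n)$, and $F\sim\pi^2S$ when $S/n$ tends to $0$ or $\infty$ (Thm. 2). Third, we evaluate the formula for typical shapes and for two-row shapes (Sec. 5).

## 2 Example Shapes

### 2.1 Ten Candidates

The eigenvalues below are from [5]. Already at $n=10$ they are close to $\pi^2S/n^2$.

| $\gamma$ | $[9,1]$ | $[8,2]$ | $[7,3]$ | $[8,1,1]$ |
|---|---|---|---|---|
| $S$ | 1 | 2 | 3 | 5 |
| $\tilde\lambda_\gamma$ | 0.0979 | 0.2047 | 0.3227 | 0.4799 |
| $\pi^2S/n^2$ | 0.0987 | 0.1974 | 0.2961 | 0.4935 |

### 2.2 Two-Row Shapes and Typical Shapes

The shape $[n-k,k]$ describes unordered effects among $k$ candidates and has $S=k$. A *typical* shape is one drawn from the Plancherel measure, which gives $\gamma$ the probability $\dim W_\gamma/n!$. It has about $2\sqrt n$ rows, and $S$ is of order $n^2$.

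## 3 Related Work

### 3.1 The Algebraic Approach

Bacher [3] diagonalized $\mathcal L$ on hook shapes. The conjecture in [5] that $\tilde\lambda_\gamma$ is monotone in dominance order follows, after transposing shapes, from the argument of Lieb and Mattis [16] in the $SU(N)$ form given by Hakobyan [11]. We use that argument in Lem. 1 and claim no credit for it. Tsilevich and Vershik [21] raise the general problem of the asymptotic spectrum of the periodic analogue of $\mathcal L$ in a given representation, and study two-row shapes.

### 3.2 The Comparison Approach

Comparison with the walk generated by all transpositions [8, 2] gives $\tilde\lambda_\gamma\ge c(n-\gamma_1)/n^2$. Alon [1] recently proved the analogous bound on every weighted graph when $\gamma_1\ge n/2$.

*How much do these bounds lose?* For a typical shape, comparison gives a lower bound of order $n^{-1}$, and monotonicity combined with the hook spectrum gives order $n^{-1/2}$. We show that the true value tends to a positive constant.

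### 3.3 The Spin Chain Approach

On two-row shapes, $\mathcal L$ is the ferromagnetic Heisenberg chain. Nachtergaele, Spitzer and Starr [18] obtain sharp asymptotics for $[n-k,k]$ with $k$ fixed. Correggi, Giuliani and Seiringer [6] give a lower bound that is uniform in $k$ but has a non-sharp constant. For periodic chains, the physics literature has Bethe ansatz and semiclassical computations for two long rows [20, 7, 4, 14] and for a fixed number of long columns [19]. We know of no earlier asymptotic formula for general shapes.

## 4 The Lowest Frequency of a Shape

We show that the columns of $\gamma$ behave like independent systems of free fermions on $[0,1]$, subject only to having constant total density. The potential $V$ is the Lagrange multiplier for this constraint, as in density functional theory [15]. Throughout, $o(\cdot)$ and $\sim$ refer to an arbitrary sequence of shapes $\gamma\ne[n]$ with $\ell/n\to0$.

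### 4.1 Preliminaries: Columns and Wave Systems

Fill the diagram of $\gamma$ with the candidates. Each column $C$ is then a set of $k_C\le\ell$ candidates, and $\sum_C\sum_{j\le k_C}t_j=\sum_i\gamma_it_i$ for any sequence $(t_j)$. Since $\sum_{j<k}j^2\ge k^3/8$ for $k\ge2$,
$$\sum_{C:\,k_C\ge2}k_C^3\le8S.\tag{1}$$

Let $\mathcal A$ be the space of signals that change sign whenever two candidates of the same column are exchanged. Let $\operatorname{sg}(\sigma)$ be the sign of
$$P(\sigma)=\prod_C\prod_{a<b\text{ in }C}\big(\sigma^{-1}(b)-\sigma^{-1}(a)\big).$$

**Lemma 1** (cf. [16, 11]). *$\tilde\lambda_\gamma=\min\{\mathcal E(f):f\in\mathcal A,\ \|f\|=1\}$.*

*Proof.* Write $f\in\mathcal A$ as $\operatorname{sg}\cdot g$, where $g$ depends only on which column occupies each position. An edge that swaps candidates from different columns contributes $(g(\sigma)-g(\sigma s_i))^2$ to $\mathcal E(f)$, and any other edge contributes $4g(\sigma)^2$. Thus $\mathcal L|_{\mathcal A}$ is the Laplacian of a connected graph plus a diagonal matrix. By Perron–Frobenius, its lowest eigenvalue is simple, with $g>0$.

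The projection onto $W_\gamma$ preserves $\mathcal A$ and commutes with $\mathcal L$, so this eigenvector either lies in $W_\gamma$ or is orthogonal to it. The signal $P$ is an evaluation of a Specht polynomial, so $P\in W_\gamma$, and $\langle\operatorname{sg}\cdot g,P\rangle>0$. Hence the eigenvector lies in $W_\gamma$.

Conversely, each eigenspace of $\mathcal L$ in $W_\gamma$ contains an irreducible left module of shape $\gamma$, and therefore a nonzero polytabloid belonging to $\mathcal A$. ∎

Let $\phi_j^V$ be the real normalized eigenfunction for $e_j(V)$, and put $E_k(V)=\sum_{j\le k}e_j(V)$. We use the following standard facts from Sturm–Liouville theory:

- The eigenvalues are simple, and $\phi_j^V$ has $j-1$ zeros.
- Each $e_j$ is 1-Lipschitz in the supremum norm, and $e_j(0)=\pi^2(j-1)^2$.
- There is a constant $M_V$ with $\|(\phi_j^V)^{(r)}\|_\infty\le M_Vj^r$ for $r=0,1,2$.

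**Definition 1.** A *wave system* assigns to each column $C$ orthonormal functions $\phi_{C,1},\dots,\phi_{C,k_C}\in C^2([0,1],\mathbb C)$. Its densities and kinetic energy are
$$\rho_C=\sum_j|\phi_{C,j}|^2,\qquad\rho=\sum_C\rho_C,\qquad\mathcal K=\sum_{C,j}\|\phi_{C,j}'\|_2^2.$$

The *$V$-system* has $\phi_{C,j}=\phi_j^V$. The *plane wave system* has $\phi_{C,j}(x)=e^{\pi\mathrm i(2j-k_C-1)x}$, so that $\rho_C\equiv k_C$ and
$$\mathcal K=\pi^2\sum_ii(i-1)\gamma_i\le2\pi^2S.\tag{2}$$

For any wave system, the variational principle gives $E_{k_C}(V)\le\sum_j\|\phi'_{C,j}\|_2^2+\int V\rho_C$. Applied to plane waves, it gives
$$E_k(V)\le\pi^2\sum_{j\le k}j(j-1)\qquad\text{when }\int V=0.\tag{3}$$

**Lemma 2.** *If a wave system has $\rho\ge\beta n>0$, then $\pi^2S\le F\le\beta^{-2}\mathcal K$.*

*Proof.* The choice $V=0$ gives the lower bound. If $\rho\equiv n$, the variational principle gives $F\le\mathcal K$.

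In general, let $\Phi=(\phi_{C,j})$, $r=\rho/n$ and $y=\int_0^xr$. Then $\tilde\Phi(y)=\sqrt n\,\Phi(x)/|\Phi(x)|$ is a wave system of density $n$. Since $|(\Phi/|\Phi|)'|\le|\Phi'|/|\Phi|$, its kinetic energy is at most $\int r^{-2}|\Phi'|^2\,dx\le\beta^{-2}\mathcal K$. ∎

### 4.2 Smooth Signals from Random Scores

Given a wave system, put
$$\Psi_C=(k_C!)^{-1/2}\det[\phi_{C,j}(x_a)]_{a\in C,\,j\le k_C},\qquad\Psi=\prod_C\Psi_C .$$
Give the candidates random *scores* $x\in[0,1]^n$ with density $|\Psi|^2$. Different columns are independent, and each is a determinantal projection process. The number of scores of $C$ in an interval $I$ is therefore distributed as a sum of independent Bernoulli variables, with total mean $\int_I\rho_C$ [12, Thm. 7].

Laplace expansion along one or two rows gives, for $r=0,1,2$ and bounded $g$,
$$\sum_{a\in C}\int g(x_a)|\partial_a^r\Psi_C|^2=\int g\sum_j|\phi_{C,j}^{(r)}|^2,\tag{4}$$
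$$\sum_{a\ne b\text{ in }C}\int g(x_a,x_b)|\partial_a^r\Psi_C|^2=\iint g(x,y)\sum_{i<j}\big|\phi_{C,i}^{(r)}(x)\phi_{C,j}(y)-\phi_{C,j}^{(r)}(x)\phi_{C,i}(y)\big|^2.\tag{5}$$

Our test signal is the following unit vector of $\mathcal A$:
$$f(\sigma)=\operatorname{sg}(\sigma)\sqrt{\Pr(x_{\sigma(1)}<\dots<x_{\sigma(n)})}.$$

Let $\Theta=\operatorname{sg}\cdot|\Psi|$, with $\operatorname{sg}$ evaluated at the ranking of $x$. The sign changes only where $\Psi=0$, so $\Theta$ is Lipschitz and $|\partial_a\Theta|\le|\partial_a\Psi|$ almost everywhere. On the simplex $\Omega=\{0<y_1<\dots<y_n<1\}$, let $\Theta_\sigma(y)$ be the value of $\Theta$ at the point with $x_{\sigma(i)}=y_i$. Then $f(\sigma)=\operatorname{sg}(\sigma)\|\Theta_\sigma\|_{L^2(\Omega)}$.

Suppose Lebesgue measure on $\Omega$ is disintegrated into fibers $\omega$, and put $f_\omega(\sigma)=\operatorname{sg}(\sigma)\|\Theta_\sigma\|_{L^2(\omega)}$. Then
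$$\big(f(\sigma)-f(\sigma s_i)\big)^2\le\int\big(f_\omega(\sigma)-f_\omega(\sigma s_i)\big)^2\,d\omega.\tag{6}$$
When the two signs agree, this is Cauchy–Schwarz. When they differ, $\Theta_{\sigma s_i}=-\Theta_\sigma$ and equality holds. For a one-point fiber $\{y\}$ we have $f_\omega(\sigma)=\Theta_\sigma(y)$.

Let $G_a$ be the distance between the two scores adjacent to $x_a$, counting the endpoints of the interval as scores.

**Lemma 3.** *For every Lipschitz $\Theta$ and nonempty closed $Z\subseteq[0,1]$,*
$$\frac12\sum_{\sigma,i}\int_\Omega(\Theta_\sigma-\Theta_{\sigma s_i})^2\,\mathbf 1\{[y_i,y_{i+1}]\cap Z\neq\emptyset\}\le\sum_a\int G_a^2\,\mathbf 1\{G_a\ge\operatorname{dist}(x_a,Z)\}\,|\partial_a\Theta|^2 .$$
*The same holds with any interval in place of $[0,1]$.*

*Proof.* The functions $\Theta_\sigma$ and $\Theta_{\sigma s_i}$ agree when $y_{i+1}=y_i$. Integrating in the $(i+1)$st variable and using Cauchy–Schwarz gives
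$$\frac12\sum_\sigma(\Theta_\sigma-\Theta_{\sigma s_i})^2\le2(y_{i+1}-y_i)\int_{y_i}^{y_{i+1}}\sum_\sigma(\partial_{i+1}\Theta_\sigma)^2(\dots,y_i,z,y_{i+2},\dots)\,dz.$$
Put $y_{n+1}=1$. For fixed $z$, the integral of $2(y_{i+1}-y_i)$ over $z<y_{i+1}<y_{i+2}$ is at most $(y_{i+2}-y_i)^2$. If $[y_i,y_{i+1}]$ meets $Z$, then $y_{i+2}-y_i\ge\operatorname{dist}(z,Z)$. Now sum over $i$. ∎

Let $\mathsf Q$ be the measure $|\partial_a\Psi(x)|^2dx$ on pairs $(a,x)$. By (4), its total mass is $\mathcal K$. Conditionally on $a$ and the scores of its column $C$, *the other columns keep their original independent laws*.

Suppose $\rho-\rho_C\ge\nu>0$. An interval $I$ then misses all the other columns with probability at most $e^{-\nu|I|}$. The distances $D^\pm$ from $x_a$ to its two neighbors therefore satisfy $\Pr(D^->s,\ D^+>t)\le e^{-\nu(s+t)}$ under this conditioning. Since $G_a=D^-+D^+$, we obtain
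$$\mathbb E\,G_a^2\le6\nu^{-2},\qquad\mathbb E\big[G_a^2\mathbf 1\{G_a\ge d\}\big]=O\big(\nu^{-2}e^{-\nu d/4}\big).\tag{7}$$

**Theorem 1.** *For every $n\ge2$ and $\gamma\vdash n$,*
$$\frac{2S}{n^2}\le\sum_i\gamma_i\Big(1-\cos\frac{\pi(i-1)}n\Big)\le\tilde\lambda_\gamma\le\frac{48\pi^2S}{n^2}.$$

*Proof.* The first inequality follows from $1-\cos\pi t\ge2t^2$ on $[0,1]$.

For the second, let $f\in\mathcal A$ and let $C$ be a column of height $k$. Once the relative order of the candidates outside $C$ is fixed, $f$ is an antisymmetric function of the positions of $C$. As in [3], extend it by zero to the $k$-fold Cartesian power of the path on $n$ vertices. Its Dirichlet form there equals the part of $\mathcal E(f)$ coming from the corresponding edges that move a member of $C$. Indeed, a swap inside $C$ contributes $4f^2$ and is replaced by four edges contributing $f^2$ each.

On antisymmetric functions, the lowest eigenvalue of this product graph is $\sum_{j=0}^{k-1}(2-2\cos(\pi j/n))$. Sum over the relative orders and over $C$. Each edge of $\mathbb P_n$ is counted at most twice, which proves the second inequality.

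For the third, first let $\ell\le n/2$ and use plane waves. Apply (6) with one-point fibers, Lem. 3 with $Z=[0,1]$, and (7) with $\nu=n/2$. By (2), this gives $\tilde\lambda_\gamma\le24\mathcal K/n^2\le48\pi^2S/n^2$. If $\ell>n/2$, then $S\ge n^3/64$ by (1), so $\tilde\lambda_\gamma\le2n\le128S/n^2$. ∎

### 4.3 The Sharp Upper Bound

Lem. 3 loses a constant factor. We recover it by averaging over the scores in a short interval before taking differences.

**Lemma 4.** *Let $N\ge2$, and let $q_1,\dots,q_N\in H^1[0,1]$ be nonnegative with $\|q_a\|_2=1$ and $\|q_a'\|_2\le\eta\le1$. Let $\mu$ be the law of the ranking of independent scores with densities $q_a^2$. Then, on $\mathbb P_N$,*
$$\mathcal E(\sqrt\mu)\le\Big(\frac1{N^2-1}+O_N(\eta)\Big)D,\qquad D:=\sum_a\|q_a'\|_2^2.$$

*Proof.* Each $q_a$ takes the value 1 somewhere, so $|q_a-1|\le\|q_a'\|_2$. If $U_1<\dots<U_N$ are uniform order statistics, then $N!\mu(\sigma)=\mathbb E\prod_iq_{\sigma(i)}(U_i)^2$. Hence
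$$\sqrt{N!\mu}=1+g+O_N(D),\qquad g(\sigma)=\sum_i\mathbb E[q_{\sigma(i)}(U_i)-1].$$

We have $g(\sigma s_i)-g(\sigma)=d_{i,\sigma(i)}-d_{i,\sigma(i+1)}$, where
$$d_{i,a}=\int q_a'b_i,\qquad b_i(z)=\Pr(U_i<z<U_{i+1})=\binom Niz^i(1-z)^{N-i}.$$
Since $\int b_i=1/(N+1)$ and $\sum_ib_i\le1$, Cauchy–Schwarz gives $\sum_{i,a}d_{i,a}^2\le D/(N+1)$. Thus
$$\frac{\mathcal E(g)}{N!}=\frac1{2N(N-1)}\sum_i\sum_{a,b}(d_{i,a}-d_{i,b})^2\le\frac D{N^2-1}.$$
The lemma follows because $\sqrt{\mathcal E}$ is a seminorm and $D\le N\eta^2$. ∎

Divide $[0,1]$ into *cells* of equal length $h$. Given $0<\eta\le1$, call a cell $J$ *rough* for a function $p$ if $h^2\int_J|p'|^2>\eta^2\int_J|p|^2$.

**Lemma 5.** *For $p\in C^2([0,1],\mathbb C)$ and every integer $1\le L\le1/h$,*
$$\sum_{J\text{ rough}}\int_J|p'|^2\le\frac{54}{\eta L}\|p'\|_2^2+144L^4h^2\|p''\|_2^2.$$

*Proof.* Rescale so that $h=1$, and group the cells into runs of between $L$ and $2L$ consecutive cells. On a run $I$, write $p=p_0+w$, where $p_0$ is the tangent line at the left end, with slope $c$. Both $|w|$ and $|w'|$ are at most $u:=(2L)^{3/2}\|p''\|_{L^2(I)}$.

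If $|c|\le2u$, then $\int_I|p'|^2\le18Lu^2=144L^4\int_I|p''|^2$.

Otherwise $|c|/2\le|p'|\le3|c|/2$ on $I$. Every rough cell then contains a point where $|p_0|\le2|c|/\eta$, and any two such points are within $4/\eta$ of each other. So $I$ has at most $6/\eta$ rough cells, and they carry at most a fraction $54/(\eta L)$ of $\int_I|p'|^2$. ∎

**Proposition 1.** *Fix $M,\beta>0$. Suppose the shapes carry wave systems with $\rho\ge\beta n$ and $\|\phi_{C,j}^{(r)}\|_\infty\le Mk_C^r$ for $r=0,1,2$. Let $T$ be the sum of $k_C^3$ over the columns that carry a nonconstant function. Then*
$$n^2\tilde\lambda_\gamma\le\beta^{-2}\mathcal K+o(T).$$

*Proof.* Fix $\delta\in(0,1)$, then a large integer $m$, then a small $\eta>0$. Use cells of length $h=1/\lfloor n/m\rfloor$, so that $nh\to m$ and $h\ell\to0$. By (4), the marginal of $x_a$ under $\mathsf Q$ has density at most $M^2T$. In particular $\mathcal K\le M^2T$.

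Apply (6) with the following fibers. If $y_i$ and $y_{i+1}$ lie in different cells, use the one-point fiber. If both lie in a cell $J$, freeze the coordinates outside $J$ and let the others range over $J$. Summing over the edges gives
$$\mathcal E(f)\le\mathcal E_{\rm cross}+\sum_J\sum_A\int\mathcal E(f_{J,A,x})\,dx.\tag{8}$$
Here $A$ is the set of candidates in $J$, and $x$ lists the scores of the others, all outside $J$. The signal $f_{J,A,x}$ on orderings of $A$ is built from $\Theta|_{J^A}$ just as $f$ is built from $\Theta$.

*Edges between cells.* The term $\mathcal E_{\rm cross}$ is the left side of Lem. 3, with $Z$ the set of cell endpoints. For large $n$, (7) holds with $\nu=\beta n/2$. Therefore
$$\mathcal E_{\rm cross}=O\Big(\frac T{n^2}\int_0^1e^{-\nu\operatorname{dist}(z,Z)/4}\,dz\Big)=O\Big(\frac T{mn^2}\Big).$$

*Good cells.* For $a\in C$, let $p_a$ be $\Psi_C$ viewed as a function of $x_a$ alone. Call $a$ rough if its cell is rough for $p_a$. Call a cell *good* if

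(i) it contains between $(1-\delta)\beta m$ and $2M^2m$ candidates;

(ii) they belong to distinct columns; and

(iii) none of them is rough.

Goodness depends only on $(J,A,x)$. In a good cell, $\Theta|_{J^A}$ is a constant multiple of $\prod_{a\in A}|p_a(x_a)|$. After rescaling, Lem. 4 shows that the good cells contribute to (8) at most
$$h^2\Big(\frac1{(1-\delta)^2\beta^2m^2-1}+O_m(\eta)\Big)\mathcal K.$$

*Bad cells.* Apply (6) and Lem. 3 inside $J$, where $G_a\le h$. The bad cells contribute at most $h^2\,\mathsf Q(\text{the cell of }a\text{ is bad})$. We estimate this mass in two parts.

First consider the column of $a$ itself, of height $k$. By (5), the event that another member of this column shares the cell of $a$ has mass at most $2M^4k^4h=o(k^3)$. By (4) and Lem. 5 with $L=\lfloor(h\ell)^{-1/4}\rfloor$, the event that $a$ is rough has mass at most
$$\frac{54M^2k^3}{\eta L}+144M^2L^4h^2k^5=o(k^3).$$
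These estimates are uniform over the columns, and a column with only a constant function has no mass. The total is $o(T)$.

Next condition on $a$ and its column. This fixes the cell $J$ and leaves the other columns with their original laws.

- By (5), some other column has two scores in $J$ with probability at most $2M^4h^2\sum_Ck_C^2\le2M^4h^2n\ell=o(1)$.
- If $b$ is rough in $J$, then $\int_J|p_b|^2<\eta^{-2}h^2\int_J|p_b'|^2$. Integrate over the remaining scores and use (4). The expected number of rough candidates from other columns in $J$ is at most $\eta^{-2}M^2h^3\sum_Ck_C^3\le\eta^{-2}M^2h^3n\ell^2=o(1)$.
- The number of scores from other columns in $J$ is a sum of independent Bernoulli variables, with mean between $(\beta-o(1))m$ and $(M^2+o(1))m$. By Chernoff's bound, this number plus one violates (i) with probability at most $2e^{-cm}$, where $c=c(\delta,\beta,M)>0$.

Combining the estimates gives
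$$n^2\mathcal E(f)\le\Big(\frac{m^2}{(1-\delta)^2\beta^2m^2-1}+O_m(\eta)\Big)\mathcal K+O\big(m^{-1}+m^2e^{-cm}\big)T+o(T).$$
Let $n\to\infty$, $\eta\to0$, $m\to\infty$ and $\delta\to0$, in that order, and apply Lem. 1. ∎

### 4.4 The Sharp Lower Bound

The lower bound in Thm. 1 loses a factor of two, because each edge is charged to both candidates that it moves. We recover this factor by completing a square against suitable vector fields and controlling the cross terms between neighbors.

**Definition 2.** An *$M$-field* for $k$ scores is a family of real Borel functions $v_1,\dots,v_k$ on $[0,1]^k$ such that, for each $a$ and almost every choice of the other coordinates, the function $x_a\mapsto v_a$

- vanishes at $0$ and $1$,
- is bounded in absolute value by $Mk$, and
- is $(Mk)^2$-Lipschitz on each interval into which the other coordinates cut $[0,1]$.

Its *local energy* is $U=-\sum_a(\partial_av_a+v_a^2)$.

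**Lemma 6.** *Given a continuous $V$ and $\delta>0$, there is an $M$ such that, for every $k\ge1$, some $M$-field satisfies*
$$U+\sum_aV(x_a)\ge E_k(V)-\delta k^3\quad\text{almost everywhere}.$$

*Proof. Step 1: fixed $k$.* Let $H=\sum_a(-\partial_a^2+V(x_a))$, $E=E_k(V)$ and $\Psi=\det[\phi_j^V(x_a)]$. Let $Z\subset[0,1]^k$ be the set where two coordinates coincide.

We first check that $\Psi$ vanishes only on $Z$. Up to scale, $\Psi$ is the unique antisymmetric minimizer of the Rayleigh quotient of $H$. As in [9], the function $|\Psi|\prod_{a<b}\operatorname{sign}(x_b-x_a)$ is another minimizer, so $\Psi$ does not change sign on a component of the complement of $Z$. The strong maximum principle, with even reflection at $0$ and $1$, shows that it has no zeros there.

Let $\zeta$ be the 2-periodic extension of $(x-1)^2$ from $[0,2]$, convolved with a narrow even mollifier. Then $\zeta$ is even, $0<\zeta\le1$ and $\zeta''\le2$, and $\zeta''(0)$ can be made arbitrarily negative. Put
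$$\chi=\sum_{a<b}\big[\zeta(x_a-x_b)+\zeta(x_a+x_b)\big].$$
This function satisfies the Neumann conditions, and $\sum_a\partial_a^2\chi\le2\zeta''(0)+4k^2$ on $Z$. We may therefore arrange that $(H-E+\delta)\chi>0$ on a neighborhood of $Z$.

Outside that neighborhood, $|\Psi|$ is bounded below. So for small $c>0$, the function $\psi=|\Psi|+c\chi$ is positive on $[0,1]^k$ and satisfies
$$(H-E+\delta)\psi=\delta|\Psi|+c(H-E+\delta)\chi\ge0\quad\text{off }Z.$$
The functions $v_a=\partial_a\psi/\psi$ form an $M$-field for some $M$, and $U+\sum_aV(x_a)=H\psi/\psi\ge E-\delta$.

*Step 2: large $k$.* Fix an integer $t\ge6$. By Step 1, for each $j\le3t$ there is a field for $j$ scores with $U\ge E_j(0)-1$. Since $\sum_{0\le i<j}(t^2-i^2)\le\frac23t^3+\frac12t^2$ for every $j$, we have
$$E_j(0)-1\ge\pi^2\big(t^2j-\tfrac23t^3-t^2\big).$$
For $j=3t$ we have the stronger bound $E_j(0)-1\ge\pi^2t^2j$.

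Let $k\ge t^2$, and cut $[0,1]$ into $q=\lfloor k/t\rfloor$ equal intervals. In each interval, split the scores, in order of their labels, into groups of size $3t$ and at most one smaller group. Give each group the field above, rescaled to the interval. This multiplies its local energy by $q^2$.

The groups do not change while $x_a$ stays in one interval, and $v_a$ vanishes at the ends of each interval. We thus obtain an $M$-field with $M$ depending only on $t$. Using $k\ge qt\ge k(1-1/t)$,
$$U\ge\pi^2q^2\big(t^2k-q(\tfrac23t^3+t^2)\big)\ge\frac{\pi^2k^3}3\Big(1-\frac6t\Big).$$
Since $E_k(V)\le\pi^2k^3/3+k\|V\|_\infty$, a large $t$ gives the required inequality for all $k\ge t^2$. Step 1 covers the finitely many remaining $k$. ∎

The next proof uses a version of the one-block estimate from the theory of hydrodynamic limits [10]. Kotowski and Virág [13] use such an estimate to decouple neighboring velocities in the interchange process.

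**Proposition 2.** *For each fixed continuous $V$ with $\int V=0$,*
$$n^2\tilde\lambda_\gamma\ge\sum_i\gamma_ie_i(V)-o(S+n).$$
*For $V=0$, the error term is $o(S)$.*

*Proof.* Fix $\delta>0$ and give each column the field from Lem. 6, with one exception: when $V=0$, columns of height one get the zero field. For $a\in C$, put $\epsilon_a=Mk_C/n$, or $\epsilon_a=0$ in the exceptional case.

Let $\epsilon=\max_a\epsilon_a=o(1)$, and let $T=\sum k_C^3$ over the non-exceptional columns. Then $\sum_a\epsilon_a^2=M^2T/n^2$. By (1), $T\le8S+n$ in general and $T\le8S$ when $V=0$.

*Completing the square.* Associate with $\sigma$ the cube
$$B_\sigma=\{x:(i-1)/n<x_{\sigma(i)}<i/n\text{ for all }i\}.$$
Let $u_a^+(\sigma)$ and $u_a^-(\sigma)$ be the means of $v_a/n$ over the faces of $B_\sigma$ on which $x_a$ is largest and smallest, respectively. They depend only on the positions of the candidates in the column of $a$. Put $\xi_i=u^+_{\sigma(i)}-u^-_{\sigma(i+1)}$.

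Let $f\in\mathcal A$ be a unit minimizer in Lem. 1. If $\sigma(i)$ and $\sigma(i+1)$ lie in different columns, then $\xi_i(\sigma s_i)=-\xi_i(\sigma)$. On such an edge we use
$$(s-t)^2\ge s^2(-\xi-\xi^2/2)+t^2(\xi-\xi^2/2),$$
which holds for all real $s,t,\xi$. Any other edge contributes $2f(\sigma)^2+2f(\sigma s_i)^2$ to $\mathcal E(f)$, and $-\xi-\xi^2/2\le2$ for all $\xi$. Hence
$$\mathcal E(f)\ge\sum_\sigma f(\sigma)^2\sum_i\big(-\xi_i-\xi_i^2/2\big).$$

Because the fields vanish at $0$ and $1$,
$$\sum_i\xi_i=\sum_a(u_a^+-u_a^-)=n^{-2}\operatorname*{mean}_{B_\sigma}\sum_a\partial_av_a,$$
$$\frac12\sum_i\xi_i^2=\frac12\sum_a\big((u_a^+)^2+(u_a^-)^2\big)-R,\qquad R:=\sum_iu^+_{\sigma(i)}u^-_{\sigma(i+1)}.$$
Jensen's inequality and the Lipschitz bound give $(u_a^\pm)^2\le n^{-2}\operatorname{mean}_{B_\sigma}v_a^2+2\epsilon_a^3$. The mean of $\sum_aV(x_a)$ over $B_\sigma$ is $n\int V=0$. Lem. 6 now yields
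$$\mathcal E(f)\ge n^{-2}\Big(\sum_i\gamma_ie_i(V)-\delta T-2\epsilon M^2T\Big)+\sum_\sigma f(\sigma)^2R(\sigma).\tag{9}$$

*The cross terms.* Fix $m\ge2$, and consider the nonempty windows $I=\{j+1,\dots,j+m\}\cap\{1,\dots,n\}$ for $j\in\mathbb Z$. Each position lies in $m$ windows, and each adjacent pair lies in $m-1$. Let $R_I$ be the part of $R$ with $i,i+1\in I$.

Let $\mathcal O$ be the set of rankings obtained from a given one by permuting the positions in $I$. Let $A$ be the set of candidates in those positions, and put $\theta=\sum_{a\in A}\epsilon_a^2$. Then $|R_I|\le\theta\le m\epsilon^2$. We claim that, once $\epsilon$ is small in terms of $m$,
$$\sum_{\mathcal O}f^2R_I\ge-\frac1m\mathcal E_{\mathcal O}(f)-\frac{2\theta}m\|f\|_{\mathcal O}^2,\tag{10}$$
where the subscript denotes restriction to $\mathcal O$.

Let $\bar f$ be the mean of $f$ on $\mathcal O$. If $A$ contains two members of one column, then $\bar f=0$ by antisymmetry.

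Otherwise, for each $a\in A$, the rest of its column stays fixed outside the window. The window corresponds to an interval in $[0,1]$. Let $w_a$ be the mean of $v_a/n$ with $x_a$ at an endpoint of that interval, chosen to be $0$ or $1$ if $|I|<m$. Then $w_a$ is constant on $\mathcal O$, and $|u_a^\pm-w_a|\le m\epsilon_a^2$. So $R_I$ is within $2m\epsilon\theta$ of $\sum_{i,i+1\in I}w_{\sigma(i)}w_{\sigma(i+1)}$. This last sum vanishes if $|I|<m$. If $|I|=m$, its mean over $\mathcal O$ is
$$\frac1m\Big[\Big(\sum_{a\in A}w_a\Big)^2-\sum_{a\in A}w_a^2\Big]\ge-\frac\theta m.$$

In all cases, replacing $f^2$ by $\bar f^2$ and bounding the difference gives
$$\sum_{\mathcal O}f^2R_I\ge-\Big(\frac1m+2m\epsilon\Big)\theta\|f\|_{\mathcal O}^2-2\theta\|f\|_{\mathcal O}\|f-\bar f\|_{\mathcal O}.$$
The set $\mathcal O$ is a copy of the connected graph $\mathbb P_{|I|}$, so $\mathcal E_{\mathcal O}(f)\ge c_m\|f-\bar f\|^2_{\mathcal O}$ for some $c_m>0$. The last term above is therefore at least $-\mathcal E_{\mathcal O}(f)/m-(m/c_m)\theta^2\|f\|^2_{\mathcal O}$. Since $\theta\le m\epsilon^2$, this proves (10).

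Sum (10) over all $\mathcal O$ and $I$, and divide by $m-1$:
$$\sum_\sigma f^2R\ge-\frac{\mathcal E(f)}m-\frac{2M^2T}{(m-1)n^2}.$$
Insert this in (9), and note that $n^2\mathcal E(f)=O(S)$ by Thm. 1. Let $n\to\infty$, then $m\to\infty$, then $\delta\to0$. ∎

### 4.5 The Asymptotic Formula

**Theorem 2.** *Along every sequence of shapes $\gamma\ne[n]$ with $\ell/n\to0$,*
$$\tilde\lambda_\gamma\sim\frac{F(\gamma)}{n^2}.$$
*If in addition $S/n\to0$ or $S/n\to\infty$, then*
$$\tilde\lambda_\gamma\sim\frac{\pi^2}{n^2}\sum_i(i-1)^2\gamma_i.$$

*Proof.* Passing to subsequences, we may assume that $S/n\to\tau\in[0,\infty]$. By Prop. 2 and Lem. 2, both $n^2\tilde\lambda_\gamma$ and $F$ are at least $(1-o(1))\pi^2S$.

If $\tau=0$, use the $V$-system with $V=0$. It has $\mathcal K=\pi^2S$ and $\rho\ge\gamma_1\ge n-S$. If $\tau=\infty$, use plane waves. They have $\rho\equiv n$, and $\mathcal K\le\pi^2(S+\sqrt{nS})$ by (2) and Cauchy–Schwarz. In both cases $T\le8S$, so Prop. 1 and Lem. 2 bound $n^2\tilde\lambda_\gamma$ and $F$ above by $(1+o(1))\pi^2S$.

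Now let $0<\tau<\infty$. We look for a potential whose system has almost constant density. Along a further subsequence, $\gamma_i/n\to\alpha_i$ for each $i$. Since $S=O(n)$, the convergence holds in $\ell^1$. Thus $\sum\alpha_i=1$, and $\sum(i-1)^2\alpha_i\le\tau$ by Fatou's lemma.

For $b>0$, let $V$ maximize the continuous functional $\sum_i\alpha_ie_i(V)$ on the compact convex set of mean-zero $b$-Lipschitz functions. Put $r=\sum_i\alpha_i(\phi_i^V)^2$, so that $\int r=1$. First-order perturbation theory and dominated convergence give
$$\int Yr\le\int Vr\quad\text{for every mean-zero $b$-Lipschitz }Y.\tag{11}$$
In particular, $\int Vr\ge0$. Multiplying (3) by $\alpha_k-\alpha_{k+1}\ge0$ and summing gives
$$\sum_i\alpha_i\|(\phi_i^V)'\|_2^2+\int Vr=\sum_i\alpha_ie_i(V)\le2\pi^2\tau.$$

Both terms on the left are therefore at most $2\pi^2\tau$. The bound on the first gives $|\sqrt{r(x)}-\sqrt{r(y)}|^2\le2\pi^2\tau|x-y|$, so the functions $r$ form a precompact family as $b$ varies. The bound on the second, with (11), gives $|\int Yr|\le2\pi^2\tau/b$ for every mean-zero 1-Lipschitz $Y$. Hence $r\to1$ uniformly as $b\to\infty$.

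Given $\beta<1$, fix $b$ so that $r>\beta$ on $[0,1]$, and use the resulting $V$-system. Its eigenfunctions are uniformly bounded, so $\rho/n\to r$ uniformly and eventually $\rho\ge\beta n$. With $\Sigma=\sum_i\gamma_ie_i(V)\le F$, we have $\mathcal K=\Sigma-\int V\rho\le\Sigma+o(n)$. Lem. 2 and Props. 1 and 2 now give
$$\beta^2F-o(n)\le\Sigma-o(n)\le n^2\tilde\lambda_\gamma\le\beta^{-2}\Sigma+o(n)\le\beta^{-2}F+o(n).$$
Since $F$ is of order $n$, letting $\beta\to1$ completes the proof. ∎

**Remark 1.** The hypothesis $\ell=o(n)$ cannot be removed. For $\gamma=[1^n]$, we have $\tilde\lambda_\gamma=2(n-1)$, whereas $F/n^2\sim\pi^2n/3$.

## 5 Interpretation of the Formula

### 5.1 The Shapes of a Smooth Signal

*Which shapes may be discarded when a signal is known to be smooth?* Let $f_\gamma$ be the projection of $f$ onto $W_\gamma$. Thm. 1 gives
$$\sum_\gamma S(\gamma)\|f_\gamma\|^2\le\frac{n^2}2\,\mathcal E(f),$$
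and each weight $S(\gamma)$ is optimal up to an absolute constant. Discarding all shapes with $S>S_0$ therefore loses at most $n^2\mathcal E(f)/(2S_0)$ in squared norm.

This suggests ordering shapes by $S$ when truncating the transform of [5]. That order refines dominance but differs from lexicographic order. For example, $[n-4,4]$ has a lower frequency than $[n-2,1,1]$ for all large $n$.

### 5.2 Typical Shapes: A Threshold at a Constant Frequency

**Corollary 1.** *If $\gamma$ is Plancherel-random, then in probability*
$$\tilde\lambda_\gamma\longrightarrow\lambda_*:=\frac{\pi^2}6+\frac{35}{16}=3.8324\ldots$$

*Proof.* By [17, 22], $\ell/\sqrt n\to2$ in probability, and the diagram scaled by $n^{-1/2}$ converges in probability to the region bounded by the axes and the curve
$$y=\frac2\pi(\sin\theta-\theta\cos\theta),\qquad x=y+2\cos\theta,\qquad0\le\theta\le\pi.$$
Hence $S/n^2$ converges to the integral of $y^2$ over this region, which is
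$$-\frac13\int y^3\,dx=\frac{16}{3\pi^3}\int_0^\pi(\sin\theta-\theta\cos\theta)^3\sin\theta\,d\theta-\frac43.$$
Expanding the cube, the last integral is
$$\frac{3\pi}8+\frac{9\pi}{32}+\Big(\frac{\pi^3}8-\frac{3\pi}{64}\Big)+\Big(\frac{5\pi^3}{32}-\frac{51\pi}{256}\Big)=\frac{9\pi^3}{32}+\frac{105\pi}{256}.$$
Thus $S/n^2\to\frac16+\frac{35}{16\pi^2}$, and Thm. 2 applies with $S/n\to\infty$. ∎

The eigenvalues of $\mathcal L$ have mean and variance $n-1$, so a fixed band $[0,\Lambda]$ contains a vanishing fraction of them. Nevertheless, the isotypic components that meet this band make up a fraction of $\mathbb R[\mathbb S_n]$ tending to $1$ if $\Lambda>\lambda_*$. If $\Lambda<\lambda_*$, the fraction tends to $0$.

Multiplication by the sign character transposes shapes and replaces $\mathcal L$ by $2(n-1)-\mathcal L$. It follows that the operator norm of $s_1+\dots+s_{n-1}$ in a typical irreducible representation is $n-1-\lambda_*+o(1)$.

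### 5.3 Two-Row Shapes: Elliptic Integrals

Let $\mathsf K$ and $\mathsf E$ be the complete elliptic integrals of the first and second kind, with modulus $\kappa$. The ratio $\mathsf E/\mathsf K$ decreases from $1$ to $0$ as $\kappa$ runs over $(0,1)$.

**Corollary 2.** *If $k/n\to p\in(0,\frac12]$, then*
$$n\,\tilde\lambda_{[n-k,k]}\longrightarrow4\mathsf K^2(\kappa^2-p),\qquad\text{where }\mathsf E/\mathsf K=1-p.$$

*Proof.* By Thm. 2 and continuity, it suffices to compute $F$ when $p=k/n$. Put $u=\mathsf K(2x-1)$ and
$$V=8\mathsf K^2(\kappa^2\operatorname{sn}^2u-p),\qquad\phi_1=\frac{\operatorname{dn}u}{\sqrt{1-p}},\qquad\phi_2=\frac{\kappa\operatorname{sn}u}{\sqrt p}.$$
The mean of $\operatorname{dn}^2u=1-\kappa^2\operatorname{sn}^2u$ is $\mathsf E/\mathsf K$. So $V$ has mean zero, and $\phi_1,\phi_2$ have norm one.

The differential equations for $\operatorname{dn}$ and $\operatorname{sn}$ show that $\phi_1$ and $\phi_2$ are Neumann eigenfunctions, with eigenvalues $4\mathsf K^2(\kappa^2-2p)$ and $4\mathsf K^2(1+\kappa^2-2p)$. They are the first two eigenfunctions, since $\phi_1$ has no zero and $\phi_2$ has one.

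The $V$-system has $\rho\equiv n$. By Lem. 2,
$$F\le\mathcal K=\gamma_1e_1(V)+\gamma_2e_2(V)\le F.$$
Thus $F=4n\mathsf K^2(\kappa^2-p)$. ∎

For $p=\frac12$ the limit is approximately $7.03$, whereas $V=0$ would give $\pi^2/2\approx4.93$. The potential in Thm. 2 is therefore necessary.

## 6 Related Work, Revisited

Thm. 2 gives $\tilde\lambda_{[n-k,k]}\sim\pi^2k/n^2$ for all $1\le k=o(n)$. This extends the one-dimensional, fixed-$k$ asymptotics of [18] for the lowest level. Together with Cor. 2, it determines to leading order the lowest energy of the open Heisenberg ferromagnet at every total spin. Up to normalization, the elliptic expression in Cor. 2 appears in the physics literature for periodic chains [4, 14]. Our contribution in that case is a proof that it gives the lowest level of the open chain.

For a rectangle with $N\to\infty$ columns of growing height, Thm. 2 gives $\tilde\lambda_\gamma/n\sim\pi^2/(3N^2)$. This agrees with the large-$N$ limit of Sutherland's Bethe ansatz energy density [19], in which $n\to\infty$ is taken first. Our result holds at any relative rate of growth. For example, the lowest frequency of a large square tends to $\pi^2/3$.

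## 7 Extensions and Future Directions

### 7.1 Tall Shapes and Error Terms

When $\ell$ is proportional to $n$, Thm. 1 determines $\tilde\lambda_\gamma$ only up to constants. It would also be useful to have an error term in Thm. 2 small enough to describe the fluctuations in Cor. 1.

### 7.2 Approximate Atoms

The signals of Sec. 4.2 have asymptotically minimal Rayleigh quotient, and the rankings that define them can be sampled without diagonalizing a Schreier graph. We have not shown that they are close in norm to the lowest eigenvectors. Identifying the shapes for which they are would give approximations to the smoothest atoms of [5] for large numbers of candidates.
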